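# Soft Baseline Bootstrapping Is Safe: Tight Bounds with a Linear Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe policy improvement (SPI) asks for a policy, learned from logged trajectories, that is unlikely to be much worse than the baseline that produced them. Soft-SPIBB (Nadjahi et al., 2019) plans in the maximum likelihood model while limiting the policy change according to local sample counts. Its guarantee is cubic in the horizon and rests on an assumption that is known to fail even on small problems. We prove that the unmodified algorithm is safe on trajectory data in every finite MDP, without that assumption. The loss is linear in the horizon, and the bound holds in every state, however rarely visited. We also give the first guarantee for the one-sided variant Lower-Soft-SPIBB, whose loss scales with the power $2/3$ of the error budget. Both bounds are tight up to a logarithmic factor.

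## 1 Introduction

In Batch Reinforcement Learning, a policy is trained on a fixed set of trajectories and often cannot be tested before deployment. Safe Policy Improvement (Thomas et al., 2015; Petrik et al., 2016) therefore asks for a high-probability bound on its loss relative to the baseline that collected the data.

SPIBB (Laroche et al., 2019) freezes the baseline on rarely sampled state-action pairs. Soft-SPIBB (Nadjahi et al., 2019) instead gives each state a budget $\epsilon$ for policy changes, and performs better in experiments. Its main theorem is cubic in the horizon $H=1/(1-\gamma)$ and assumes that uncertainty barely grows along transitions. Simão et al. (2020) remarked that the experiments suggest a linear dependence on $H$. Scholl et al. (2022) showed that the assumption fails, including on the original benchmark, which left the algorithm without a guarantee. They also introduced Lower-Soft-SPIBB, a heuristic that was the best member of the family in their experiments.

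Our contribution is to determine the worst-case loss of both algorithms. The table gives it in units of $V_{\max}$, for the original error function and in the range where it is below one. The tilde hides a logarithm of the dataset size.

| Method | Previous guarantee | This paper |
|---|---|---|
| Soft-SPIBB | $\epsilon H^2/(1-\kappa\gamma)$ plus an occupancy error, under assumption (1) below | $\widetilde\Theta\big(H\epsilon\sqrt{\lvert\mathcal A\rvert}\big)$ |
| Lower-Soft-SPIBB | none | $\widetilde\Theta\big(H(\epsilon^2\lvert\mathcal A\rvert)^{1/3}\big)$ |

We also show that centring Soft-SPIBB on the empirical baseline gives a loss $\widetilde O(H\epsilon)$ relative to that baseline. The proofs replace the earlier assumption by a property that trajectory data has automatically: the counts are nearly conserved at every state.

## 2 Background

### 2.1 Markov Decision Processes

The environment is an MDP $M^*$ with finite state set $\mathcal X$, finite action set $\mathcal A$, transition kernel $P^*$ and discount $\gamma\in[0,1)$. Transitions may also lead to a terminal state $\bot\notin\mathcal X$ of value zero. Rewards are random and lie in $[-R_{\max},R_{\max}]$. We put $H=1/(1-\gamma)$ and $V_{\max}=HR_{\max}$. The value, action-value and advantage functions of $\pi$ in $M$ are $V^\pi_M$, $Q^\pi_M$ and $A^\pi_M=Q^\pi_M-V^\pi_M$.

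**Definition 1.** Consider a sequence of transitions $(x_t,a_t,r_t,x'_t)_{t\ge1}$ generated as follows.

- Given the past, $a_t\sim\pi_b(\cdot|x_t)$, and $(r_t,x'_t)$ is drawn from $M^*$ at $(x_t,a_t)$.
- If $x'_t=\bot$, the episode ends. Otherwise it is interrupted with probability at most $1-\gamma$, conditionally on everything so far. If it continues, $x_{t+1}=x'_t$.
- Each episode starts at an arbitrary state, which may depend on the past.

The past may include outside information. A *trajectory dataset* $\mathcal D$ is any nonempty finite prefix of the sequence. Its length may depend on the data.

This covers complete episodes, episodes of geometric length, and a single long run. All datasets below are of this kind.

Let $N(x,a)$ be the count of $(x,a)$ in $\mathcal D$, let $N(x)=\sum_aN(x,a)$, and let $n(x)$ be the number of episodes started at $x$. The maximum likelihood MDP $\widehat M$ uses the empirical rewards and transitions at visited pairs. At unvisited pairs it needs a *completion*, that is, default transitions and rewards in $[-R_{\max},R_{\max}]$. Our upper bounds hold for all completions at once. The *zero completion* gives reward zero and terminates.

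### 2.2 Soft Baseline Bootstrapping

Soft-SPIBB runs policy iteration in $\widehat M$ over the policies satisfying $\sum_ae(x,a)|\pi(a|x)-\pi_b(a|x)|\le\epsilon$ in every state. The error function $e$ is one of

$$e_P(x,a)=\sqrt{\frac{2\log(2|\mathcal X||\mathcal A|2^{|\mathcal X|}/\delta)}{N(x,a)}},\qquad e_Q(x,a)=\sqrt{\frac{2\log(2|\mathcal X||\mathcal A|/\delta)}{N(x,a)}}.$$

Theorem 2 of Nadjahi et al. (2019) assumes that, for some $\kappa<1/\gamma$ and all $(x,a)$,

$$\sum_{x',a'}P^*(x'|x,a)\,\pi_b(a'|x')\,e_P(x',a')\le\kappa\, e_P(x,a).\tag{1}$$

It concludes that, with probability $1-\delta$, the true improvement of an $e_P$-constrained policy at $x$ is at least its improvement in $\widehat M$ minus

$$2\big\|d^{\pi_b}_{M^*}(\cdot|x)-d^{\pi_b}_{\widehat M}(\cdot|x)\big\|_1V_{\max}+\frac{(1+\gamma)\,\epsilon V_{\max}}{(1-\gamma)^2(1-\kappa\gamma)},\tag{2}$$

where $d^{\pi_b}$ is the discounted occupancy. Their Theorem 1 states a loss of $H\epsilon V_{\max}$ for $e_Q$-constrained policies that are *$\pi_b$-advantageous* in $\widehat M$, meaning $\sum_a\pi(a|x)A^{\pi_b}_{\widehat M}(x,a)\ge0$ for all $x$. Scholl et al. (2022) pointed out a gap in its use of Hoeffding's inequality.

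Later guarantees concern other algorithms. Satija et al. (2021), Scholl et al. (2022) and Sharma et al. (2024) impose advantage constraints relative to the baseline. Wienhöft et al. (2023) and Engelen et al. (2026) study SPIBB with a hard threshold. The uniform evaluation bounds of Yin et al. (2021) require a lower bound on visitation probabilities, which we do not assume.

## 3 Safety of Soft Baseline Bootstrapping

Both error functions are multiples of $N(x,a)^{-1/2}$, so we use a normalized budget $\alpha$.

**Definition 2.** The class $\Pi_\alpha$ consists of the policies such that, for all $x$,

$$\sum_a\frac{|\pi(a|x)-\pi_b(a|x)|}{\sqrt{N(x,a)}}\le\alpha,$$

with $0/0=0$ and $s/0=\infty$ for $s>0$. The larger class $\Pi^+_\alpha$ is defined by replacing the absolute value with the positive part. It is the search space of Lower-Soft-SPIBB.

Throughout, $C$ denotes a universal constant, $\delta\in(0,1)$, and

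$$L=|\mathcal X||\mathcal A|\log(3|\mathcal D|)+\log(1/\delta),\qquad \widetilde N(x)=n(x)+(1-\gamma)N(x).$$

The $e_P$-constraint with budget $\epsilon$ corresponds to an $\alpha$ with

$$\alpha\sqrt L\le\epsilon\sqrt{|\mathcal A|\log(3|\mathcal D|)}.\tag{3}$$

### 3.1 Safe policy improvement bounds

All proofs are in Appendix A. The first result replaces (2).

**Theorem 1.** *With probability at least $1-\delta$, for all $\alpha\ge0$, $\pi\in\Pi_\alpha$ and $x\in\mathcal X$,*

$$\big|V^\pi_{M^*}(x)-V^\pi_{\widehat M}(x)\big|\le CV_{\max}\sqrt L\,\Big(H\alpha+\widetilde N(x)^{-1/2}\Big).$$

*In particular, since $\pi_b\in\Pi_\alpha$,*

$$V^\pi_{M^*}(x)-V^{\pi_b}_{M^*}(x)\ge V^\pi_{\widehat M}(x)-V^{\pi_b}_{\widehat M}(x)-2CV_{\max}\sqrt L\,\Big(H\alpha+\widetilde N(x)^{-1/2}\Big).$$

*The same holds for $\pi\in\Pi^+_\alpha$ with $H^{3/2}\alpha$ in place of $H\alpha$.*

The last term is large at rarely visited states, whose values cannot be estimated. It does not affect safety, because the advantages are accurate wherever the values are not.

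**Lemma 1.** *Let $(\Pi,\bar\alpha)$ be $(\Pi_\alpha,\alpha)$ or $(\Pi^+_\alpha,\alpha\sqrt H)$. With probability at least $1-\delta$, for all $\alpha\ge0$, each state $x$ has at least one of the following properties:*

*(i) for all $\pi\in\Pi$, $\ |V^\pi_{M^*}(x)-V^\pi_{\widehat M}(x)|\le CV_{\max}H\bar\alpha\sqrt L$;*

*(ii) for all $\pi\in\Pi$, $\ \sum_aN(x,a)\big(A^\pi_{M^*}(x,a)-A^\pi_{\widehat M}(x,a)\big)^2\le CV_{\max}^2L$.*

This leads to our main result.

**Theorem 2.** *Let*

$$\zeta=CV_{\max}H\alpha\sqrt L\ \text{ if }\Pi=\Pi_\alpha,\qquad \zeta=CV_{\max}H(\alpha^2L)^{1/3}\ \text{ if }\Pi=\Pi^+_\alpha.$$

*With probability at least $1-\delta$, the following holds for all $\alpha,\tau\ge0$, all $\pi,\pi'\in\Pi$ and both signs $\sigma=\pm1$. If*

$$\sigma\sum_a\pi'(a|x)A^\pi_{\widehat M}(x,a)\le\tau\quad\text{for all }x,$$

*then*

$$\sigma\big(V^{\pi'}_{M^*}(x)-V^\pi_{M^*}(x)\big)\le\zeta+H\tau\quad\text{for all }x.$$

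*Remark 1.* Compared with (2), Theorem 2 has no assumption (1), no occupancy term, and one power of $H$ in place of three. By (3), it has an extra factor $\sqrt{|\mathcal A|\log(3|\mathcal D|)}$, so (2) can still be smaller when (1) holds and the horizon is short. Section 4 shows that $\sqrt{|\mathcal A|}$ cannot be removed in general.

*Remark 2.* The limit on interruptions in Definition 1 is used only to bound an observable quantity $B$, defined in Section A.2. Under any other interruption rule, such as a time limit, Theorems 1 and 2 hold with $L+B$ in place of $L$. The quantity $B$ is at most the number of unfinished episodes.

### 3.2 Algorithms

Theorem 2 applies to the existing algorithms under either constraint.

**Exact-Soft-SPIBB:** The output $\pi$ is greedy within $\Pi$ for $Q^\pi_{\widehat M}$. Every $\pi'\in\Pi$ therefore meets the hypothesis with $\sigma=1$ and $\tau=0$. In every state,

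$$V^\pi_{M^*}(x)\ \ge\ \max_{\pi'\in\Pi}V^{\pi'}_{M^*}(x)-\zeta\ \ge\ V^{\pi_b}_{M^*}(x)-\zeta.$$

**Approx-Soft-SPIBB:** The improvement step starts from $\pi_b$ and moves mass only towards better actions. Hence $\sum_a(\pi^{(i+1)}-\pi_b)(a|x)\,Q^{(i)}(x,a)\ge0$, where $Q^{(i)}=Q^{\pi^{(i)}}_{\widehat M}$. Suppose the iteration stops when $\|Q^{(i+1)}-Q^{(i)}\|_\infty\le\tau/2$. Theorem 2 with $(\pi,\pi',\sigma)=(\pi^{(i+1)},\pi_b,1)$ then bounds the loss by $\zeta+H\tau$.

**One-step variants:** Taking $\pi=\pi_b$ and $\sigma=-1$ shows that every $\pi_b$-advantageous policy in $\Pi$ loses at most $\zeta$.

**Estimated baseline:** Simão et al. (2020) centre the constraint on $\widehat\pi_b(a|x)=N(x,a)/N(x)$, taken uniform at unvisited states. This removes the factor $\sqrt{|\mathcal A|}$. Put $L_0=|\mathcal X|\log(3|\mathcal D|)+\log(|\mathcal A|/\delta)$, so that $\alpha\sqrt{L_0}\le\epsilon\sqrt{\log(3|\mathcal D|)}$ for the $e_P$-constraint.

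**Theorem 3.** *For the two-sided class $\Pi_\alpha$, Theorems 1 and 2 hold with $(\widehat\pi_b,L_0)$ in place of $(\pi_b,L)$, even if the logged actions were chosen by an arbitrary history-dependent rule. If they were drawn from $\pi_b$, then with probability at least $1-2\delta$, all policies in this class and all states satisfy*

$$V^\pi_{M^*}(x)-V^{\pi_b}_{M^*}(x)\ge V^\pi_{\widehat M}(x)-V^{\widehat\pi_b}_{\widehat M}(x)-CV_{\max}\sqrt{L_0}\,\Big(H\alpha+\widetilde N(x)^{-1/2}\Big).$$

## 4 Soft-SPIBB Worst-Case Evaluation

One family of MDPs shows that both rates in Theorem 2 are sharp.

**Theorem 4.** *Let $|\mathcal X|\ge3$, $|\mathcal A|\ge2$, $\gamma\ge7/8$ and $\alpha>0$. Put $\omega=1/2$ if $\Pi=\Pi_\alpha$ and $\omega=1/3$ if $\Pi=\Pi^+_\alpha$. Suppose that $\lambda=(\alpha^2|\mathcal X||\mathcal A|)^\omega$ satisfies $H\lambda\le1$.*

*(a) Under the zero completion, there are an MDP, a baseline, a state $x_0$ and a number of episodes such that, with probability at least $5/8$, every maximizer $\pi$ of $V^\pi_{\widehat M}(x_0)$ over $\Pi$ satisfies*

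$$V^{\pi_b}_{M^*}(x_0)-V^\pi_{M^*}(x_0)\ge V_{\max}H\lambda/480.$$

*(b) There is also an instance where, under every completion, this loss is at least $V_{\max}H\alpha^{2\omega}/128$ with probability at least $1/20$.*

For fixed $\delta<5/8$, part (a) matches Theorem 2 in $H$, $\alpha$, $|\mathcal X|$ and $|\mathcal A|$, up to the logarithm in $L$. Part (b) shows that no completion can improve the exponents of $H$ and $\alpha$.

*Remark 3.* The proof of (a) exhibits a $\pi_b$-advantageous policy with the stated loss. Under the $e_Q$-constraint, this loss exceeds $H\epsilon V_{\max}$ once $|\mathcal X||\mathcal A|$ is large. Theorem 1 of Nadjahi et al. (2019) is therefore false under the zero completion, and Theorem 2 above gives its corrected form.

## 5 Conclusion

On trajectory data, Soft-SPIBB is safe in every state with a loss linear in the horizon. Its one-sided variant is also safe, at the price of a worse exponent in the budget. Both rates are tight up to a logarithm. We have not optimized the constant $C$, and we do not know whether the factor $\log|\mathcal D|$ can be removed.

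## A Proofs

### A.1 Preliminaries

We rescale so that $V_{\max}=1$, hence $|r_t|\le1-\gamma$. The symbol $\lesssim$ hides universal constants. Functions on $\mathcal X$ vanish at $\bot$. Sums over $t$ run over $1,\dots,T$, where $T=|\mathcal D|$, and $\sum_{t\to y}$ is restricted to the transitions with $x'_t=y$. For a function $u$ on state-action pairs, $u_t=u(x_t,a_t)$. We set

$$\rho=\frac{1+\gamma}2,\qquad\beta=\frac{\gamma^2}\rho.$$

Several tools are borrowed. The product bound in Lemma 2 is a standard device (Cesa-Bianchi et al., 2007). Recursively clipped occupancies appear in Huang et al. (2023). Lemma 3 is a weighted form of the total variance argument (Azar et al., 2013), proved in the style of the Bellman function method (Nazarov et al., 1999). Section A.4 uses the classical capacity of a state in a Markov chain. Ollivier (2018) relates Dirichlet forms to advantage errors, and Cheikhi and Russo (2023) show asymptotically that value differences can be easier to estimate than values.

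### A.2 Error Bounds

For $v\in[-1,1]^{\mathcal X}$, let $q(x,a)=\mathbb E_{M^*}[r+\gamma v(x')\mid x,a]$, and put

$$Z_t=r_t+\gamma v(x'_t),\qquad\xi_t=Z_t-q_t.$$

Then $|Z_t|,|q_t|\le1$. Let $I(y)$ be the number of transitions into $y$, and define

$$B(y)=\big(\beta I(y)-N(y)+n(y)\big)_+,\qquad B=\sum_yB(y),$$

$$K=\sum_{y,a}\Big(\sqrt{N(y)\pi_b(a|y)}-\sqrt{N(y,a)}\Big)^2.$$

**Lemma 2.** *With probability at least $1-\delta$, we have $K\lesssim L$, $B\lesssim L_0\lesssim L$, and, for all $v\in[-1,1]^{\mathcal X}$ and $u\in[0,1]^{\mathcal X\times\mathcal A}$,*

$$\Big|\sum_tu_t\xi_t\Big|\le\sum_tu_t^2(Z_t^2-q_t^2)+CL.\tag{4}$$

*Proof.* We prove each claim for a fixed $T$ with failure probability $\delta/(3T(T+1))$. A union bound then covers all prefixes.

*Inequality (4).* Fix a sign $\sigma$ and put $f_t(s)=(\sigma s-2s^2q_t)\xi_t$. Since $Z_t^2-q_t^2=\xi_t^2+2q_t\xi_t$,

$$\sigma s\xi_t-s^2(Z_t^2-q_t^2)=f_t(s)-s^2\xi_t^2.$$

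For fixed $(u,v)$, the variables $z_t=f_t(u_t)/18$ are martingale differences with $|z_t|\le u_t|\xi_t|/6\le1/3$. So $\prod_t(1+z_t)$ is nonnegative with mean one, and

$$\log(1+z_t)\ge z_t-z_t^2\ge\tfrac1{18}\big(f_t(u_t)-\tfrac12u_t^2\xi_t^2\big).$$

Apply Markov's inequality, with a union bound over $\sigma$ and over a grid of mesh $1/T$ for $(u,v)$. The grid has $(T+1)^{|\mathcal X||\mathcal A|}(2T+1)^{|\mathcal X|}$ points, so on it

$$\sum_t\big(f_t(u_t)-\tfrac12u_t^2\xi_t^2\big)\lesssim L.\tag{5}$$

Each summand is $O(1)$-Lipschitz in $(u,v)$ for the sup norm. Thus (5) holds for all $(u,v)$, and (4) follows.

*The bound on $K$.* The inequality $\sum_a(\sqrt{p_a}-\sqrt{p'_a})^2\le\mathrm{KL}(p\|p')$ gives

$$K\le\log\prod_t\frac{\widehat\pi_b(a_t|x_t)}{\pi_b(a_t|x_t)}.$$

With a fixed policy in place of $\widehat\pi_b$, this product has mean at most one. Since $\widehat\pi_b$ takes at most $(T+1)^{|\mathcal X||\mathcal A|}$ values, Markov's inequality and a union bound give $K\lesssim L$.

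*The bound on $B$.* Let $\chi_t$ indicate that the episode continues after step $t$. Then $N(y)-n(y)=\sum_{t\to y,\,t<T}\chi_t$, so

$$B\le1+\max_{U\subseteq\mathcal X}\sum_{t:\,x'_t\in U}(\beta-\chi_t).$$

Given the past and $x'_t\in\mathcal X$, the mean of $\chi_t$ is at least $\gamma$. The conditional mean of $e^{(\beta-\chi_t)/2}$ is largest when it equals $\gamma$. Using $e^z\le1+z+z^2$ for $|z|\le1$, that conditional mean is at most

$$\exp\Big(\frac{\beta-\gamma}2+\frac{\gamma(1-\gamma)}4\Big)\le1,$$

because $\gamma-\beta=\gamma(1-\gamma)/(1+\gamma)$. Markov's inequality and a union bound over $U$ give $B\lesssim L_0$. ∎

Sections A.3 to A.5 are deterministic on this event.

### A.3 Capped flows

Fix $\pi\in\Pi$, with $(\Pi,\bar\alpha)$ as in Lemma 1. Take $v=V^\pi_{M^*}$, so that $q=Q^\pi_{M^*}$. Write the estimation errors as

$$g=V^\pi_{\widehat M}-v,\qquad G=Q^\pi_{\widehat M}-q.$$

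Both are bounded by $2$ in absolute value.

We send mass through the dataset according to $\pi$, letting each logged transition carry at most one unit. The inputs are a set $Y\subseteq\mathcal X$, a source $\mu:Y\to[0,\infty)$, and prescribed weights $u(y,\cdot)\in[0,1]^{\mathcal A}$ for $y\notin Y$. With $\iota(y)=\gamma\sum_{t\to y}u_t$, the *flow* is the solution of

$$d(y)=\mu(y)+\iota(y),\qquad u(y,a)=\min\Big\{1,\frac{d(y)\pi(a|y)}{N(y,a)}\Big\}\qquad(y\in Y).$$

In this section a minimum with a zero denominator equals $1$. The equations define a $\gamma$-contraction in $\ell_1$ on the nonnegative vectors $d$. Hence the flow exists, is unique, and is continuous in $\mu$ and in the prescribed weights.

Put $w(y)=\min\{1,d(y)/N(y)\}$ on $Y$ and $w=0$ outside $Y$. For $y\in Y$, the *overflow* is

$$o(y,a)=d(y)\pi(a|y)-N(y,a)u(y,a)\ge0,\qquad O_y=\sum_ao(y,a).$$

Since $o(y,a)>0$ forces $u(y,a)=1$,

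$$\begin{aligned}J_y&:=\sum_a\big(d(y)\pi(a|y)-N(y,a)w(y)\big)\big(u(y,a)-w(y)\big)\\&\phantom{:}=\sum_aN(y,a)\big(u(y,a)-w(y)\big)^2+(1-w(y))\,O_y.\end{aligned}$$

Let $O$, $J$ and $\|d\|$ be the sums of $O_y$, $J_y$ and $d(y)$ over $Y$. Finally, set

$$S=2\sum_{y\in Y}\mu(y)w(y)+\sum_{t:\,x_t\notin Y}u_t^2,\qquad\mathcal E=\bar\alpha^2\|d\|^2+S+L.$$

**Lemma 3.** *Every flow satisfies $J+O\lesssim\mathcal E$ and*

$$\Big|\sum_{y\in Y}\mu(y)g(y)+\sum_{y\notin Y}\Big(\sum_aN(y,a)u(y,a)G(y,a)-\iota(y)g(y)\Big)\Big|\lesssim\mathcal E.\tag{6}$$

*Proof.* At a fixed $y\in Y$ we drop the argument $y$, writing $N=N(y)$, $N_a=N(y,a)$, and so on.

*Step 1: local inequalities.* Let $\varphi(y)=2wd-Nw^2$, which is at least $Nw^2$. We have $2\gamma u_tw\le\rho u_t^2+\beta w^2$ and $\beta I(y)\le N+B(y)$. Therefore

$$\varphi(y)\le2\mu w+B(y)+\rho\sum_{t\to y}u_t^2.\tag{7}$$

Expanding the square and using $\sum_aN_au_a=d-O_y$ gives

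$$\sum_aN_au_a^2+2O_y=\varphi(y)+\sum_aN_a(u_a-w)^2+2(1-w)O_y\le\varphi(y)+2J_y.\tag{8}$$

Next, $(u_aq_a)^2\ge2u_aq_awv-w^2v^2$ and $\sum_aN_au_aq_a=dv-\sum_ao_aq_a$. Hence

$$\sum_aN_au_a^2q_a^2\ge v^2\varphi(y)-2O_y.$$

Subtracting this from twice (8) yields

$$\sum_aN_au_a^2(2-q_a^2)+2O_y\le(2-v^2)\varphi(y)+4J_y.\tag{9}$$

*Step 2: summation.* Insert (7) into (8), sum over $Y$, and add the transitions with $x_t\notin Y$. This gives

$$(1-\rho)\sum_tu_t^2+2O\le2J+S+B.\tag{10}$$

By convexity, $Z_t^2\le1-\gamma+\gamma v(x'_t)^2$, so $\rho\,(2-v(x'_t)^2)\le2-Z_t^2$. Treating (9) in the same way as (8) therefore gives

$$\sum_tu_t^2(2-q_t^2)+2O\le\sum_tu_t^2(2-Z_t^2)+4J+2S+2B,$$

that is,

$$\sum_tu_t^2(Z_t^2-q_t^2)+2O\le4J+2S+2B.\tag{11}$$

*Step 3: the bound on $J$.* Write $b_a=\pi_b(a|y)$. In the definition of $J_y$, split

$$d\pi_a-N_aw=(d-Nw)\,b_a+w\,(Nb_a-N_a)+d\,(\pi_a-b_a).$$

The first part contributes at most zero, since $d>Nw$ forces $w=1\ge u_a$.

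For the second part, use

$$|Nb_a-N_a|\le\big(\sqrt{Nb_a}-\sqrt{N_a}\big)^2+2\sqrt{N_a}\,\big|\sqrt{Nb_a}-\sqrt{N_a}\big|.$$

By Cauchy–Schwarz, its total contribution is at most $K+2\sqrt{KJ}$.

For the third part, note that $|u_a-w|\le\sqrt{J/N_a}$ at visited pairs. If $\pi\in\Pi_\alpha$, its total contribution is thus at most $\alpha\|d\|\sqrt J$. If $\pi\in\Pi^+_\alpha$, the same bound covers the actions with $\pi_a>b_a$. For the remaining actions,

$$\sum_a(b_a-\pi_a)_+(w-u_a)\le w\sum_a(\pi_a-b_a)_+\le\alpha\sqrt{Nw^2}.$$

By (7) and (10), $Nw^2\le\varphi(y)\le S+B+\sum_tu_t^2\lesssim H(J+\mathcal E)$.

In both cases we obtain

$$J\lesssim\bar\alpha\|d\|\sqrt{J+\mathcal E}+L+\sqrt{LJ}\lesssim\sqrt{\mathcal E(J+\mathcal E)}.$$

So $J\lesssim\mathcal E$, and (10) gives $O\lesssim\mathcal E$.

*Step 4: the error.* At a visited pair, $G(y,a)$ is the average of $\xi_t+\gamma g(x'_t)$ over the transitions from that pair. Hence

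$$\sum_tu_t\xi_t=\sum_{y\in\mathcal X}\Big(\sum_aN(y,a)u(y,a)G(y,a)-\iota(y)g(y)\Big).$$

For $y\in Y$, the summand equals $\mu g-\sum_ao_aG_a$, because $g=\sum_a\pi_aG_a$. The left side of (6) is thus at most $|\sum_tu_t\xi_t|+2O$. By (4) and (11), this is at most $4J+2S+2B+CL\lesssim\mathcal E$. ∎

### A.4 Proof of Theorem 1

Fix $x$. Let $h:\mathcal X\to[0,1]$ be the discounted probability of hitting $x$ in the empirical chain. That is, $h(x)=1$, $h(y)=0$ at unvisited states $y\ne x$, and $N(y)h(y)=\gamma\sum_{t:x_t=y}h(x'_t)$ at all other states. Define

$$\eta_t=h(x_t)-\gamma h(x'_t),\qquad c=\sum_{t:\,x_t=x}\eta_t,\qquad\bar c=c+L.$$

These quantities do not depend on $\pi$. We have $c\ge(1-\gamma)N(x)$, and $\sum_{t:x_t=y}\eta_t=0$ for $y\ne x$.

Since $\eta_t^2=2h(x_t)\eta_t+\gamma^2h(x'_t)^2-h(x_t)^2$ and $\gamma^2\le\beta$,

$$0\le\sum_t\eta_t^2=2c+\sum_y\big(\gamma^2I(y)-N(y)\big)h(y)^2\le2c+B-n(x).$$

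Consequently $\sum_t\eta_t^2\lesssim\bar c$ and $\widetilde N(x)\lesssim\bar c$.

For any flow,

$$\sum_tu_t\eta_t=w(x)\,c+\sum_t\big(u_t-w(x_t)\big)\eta_t,\qquad\sum_t\big(u_t-w(x_t)\big)^2\le J+S\lesssim\mathcal E.$$

Grouping $\sum_tu_t\eta_t$ by states and applying Cauchy–Schwarz gives

$$\Big|\sum_yh(y)\Big(\sum_aN(y,a)u(y,a)-\iota(y)\Big)-w(x)\,c\Big|\lesssim\sqrt{\mathcal E\bar c}.\tag{12}$$

For $y\in Y$, the inner bracket equals $\mu(y)-O_y$.

We now show that every $\pi\in\Pi$ satisfies

$$|g(x)|\lesssim\sqrt L\,\big(H\bar\alpha+\bar c^{-1/2}\big).\tag{13}$$

If $c<L$, this follows from $|g|\le2$. Otherwise $\bar c\le2c$. Take the flow with $Y=\mathcal X$ and a source at $x$ of mass

$$m=\frac{\sqrt L}{H\bar\alpha+\bar c^{-1/2}}.$$

Since $\|d\|\le m+\gamma\|d\|$, we have $\bar\alpha\|d\|\le\bar\alpha Hm\le\sqrt L$. By (12), $w(x)\,c\le m+C\sqrt{\mathcal E\bar c}$. As $m\le\sqrt{L\bar c}$, it follows that

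$$S=2m\,w(x)\lesssim L+\sqrt{L\mathcal E}.$$

Together with $\mathcal E\le2L+S$, this gives $\mathcal E\lesssim L$. Now (6) reads $m|g(x)|\lesssim L$, which is (13). Theorem 1 follows because $\widetilde N(x)\lesssim\bar c$. ∎

### A.5 Proof of Theorem 2

*Proof of Lemma 1.* Fix $x$ and $\pi\in\Pi$, and keep the notation of Section A.4. Let $u_0\in[0,1]^{\mathcal A}$ satisfy $\sum_aN(x,a)u_0(a)^2\le L$.

For $s\in[0,1]$, take the flow with $Y=\mathcal X\setminus\{x\}$, $\mu=0$ and $u(x,\cdot)=su_0$. It has $S\le L$. Let $m=\sum_aN(x,a)u(x,a)$ be the mass leaving $x$, and let $\nu=m-\iota(x)$ be the mass that does not return. From

$$\|d\|+\iota(x)\le\gamma\sum_tu_t\le\gamma(m+\|d\|)$$

we get $\|d\|\le H\nu$. Since $w(x)=0$, (12) gives $\nu\le O+C\sqrt{\mathcal E\bar c}$. By Lemma 3 and $L\le\bar c$, there is therefore a universal $C_1\ge1$ such that

$$H\bar\alpha\nu\le\sqrt L\quad\Longrightarrow\quad\mathcal E\le3L\ \text{ and }\ \nu\le C_1\sqrt{L\bar c}.\tag{14}$$

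We distinguish two cases, which do not depend on $\pi$.

*Case 1: $C_1H\bar\alpha\sqrt{\bar c}>1/2$.* Then (13) gives property (i).

*Case 2: $C_1H\bar\alpha\sqrt{\bar c}\le1/2$.* By (14), $H\bar\alpha\nu$ never lies in $(\sqrt L/2,\sqrt L\,]$. It is continuous in $s$ and vanishes at $s=0$, so the conclusions of (14) hold at $s=1$. In this case (13) reads $|g(x)|\lesssim\sqrt{L/\bar c}$, whence $\nu|g(x)|\lesssim L$.

Let $\Delta(a)=G(x,a)-g(x)$ be the advantage error. Substituting $\iota(x)=m-\nu$ in (6) gives

$$\Big|\sum_aN(x,a)u_0(a)\Delta(a)\Big|\lesssim L+\nu|g(x)|\lesssim L.\tag{15}$$

Put $F=\sum_aN(x,a)\Delta(a)_+^2$. If $F>16L$, then $u_0=\Delta_+\sqrt{L/F}$ is admissible because $|\Delta|\le4$, and (15) gives $\sqrt{LF}\lesssim L$. So $F\lesssim L$ in either case. The negative part is handled in the same way, which proves (ii). ∎

*Proof of Theorem 2.* Let $\ell=\alpha\sqrt L$ for $\Pi_\alpha$, and $\ell=(\alpha^2L)^{1/3}$ for $\Pi^+_\alpha$. We may assume $H\ell\le1$, since the claim is trivial otherwise. In both cases we then have $\alpha\sqrt L\le\ell$ and $H\bar\alpha\sqrt L\le H\ell$. For $\Pi^+_\alpha$, the latter holds because $H\bar\alpha\sqrt L=(H\ell)^{3/2}$.

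Let $x$ maximize $D=\sigma(V^{\pi'}_{M^*}-V^\pi_{M^*})$, and assume $D(x)>0$. We use the performance difference identity (Kakade and Langford, 2002). In any MDP $M$, with $x'$ drawn one step from $x$ under $\pi'$,

$$(V_M^{\pi'}-V_M^\pi)(x)=\sum_a\pi'(a|x)A_M^\pi(x,a)+\gamma\,\mathbb E\big[(V_M^{\pi'}-V_M^\pi)(x')\big].$$

Suppose first that $x$ has property (i). Iterating the identity in $\widehat M$ gives $\sigma(V^{\pi'}_{\widehat M}-V^\pi_{\widehat M})\le H\tau$. Hence $D(x)\le H\tau+CH\ell$.

Suppose now that $x$ has property (ii). Let $\Delta$ be the advantage error of $\pi$ at $x$, so that $\sum_a\pi_a\Delta(a)=0$. The identity in $M^*$ and the choice of $x$ give

$$(1-\gamma)D(x)\le\tau+\sum_a|\pi'_a-\pi_a|\,|\Delta(a)|.$$

It remains to show that $\sum_a|p_a-b_a|\,|\Delta(a)|\lesssim\ell$ for $p\in\{\pi,\pi'\}$, where $b=\pi_b(\cdot|x)$.

By (ii), $|\Delta(a)|\lesssim\sqrt{L/N(x,a)}$. This settles the class $\Pi_\alpha$, and also the actions with $p_a>b_a$ for $\Pi^+_\alpha$.

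For the other actions, put $\theta=\sum_a(b_a-p_a)_+$ and $R=\sum_a(b_a-p_a)_+|\Delta(a)|$. Then $\theta=\sum_a(p_a-b_a)_+\le\alpha\sqrt{N(x)}$. We may assume $\theta>0$, so that $N(x)>0$. By (ii) and the definition of $K$,

$$N(x)\sum_ab_a\Delta(a)^2\le2\sum_aN(x,a)\Delta(a)^2+32K\lesssim L.$$

Cauchy–Schwarz gives $R^2\lesssim\theta L/N(x)$, and we also have $R\le4\theta$. Thus $R^3\lesssim\theta^2L/N(x)\le\alpha^2L=\ell^3$. ∎

### A.6 Proof of Theorem 3

With $\widehat\pi_b$ in place of $\pi_b$, we have $K=0$. The proofs of (5) and of $B\lesssim L_0$ do not use the law of the actions. Moreover, (5) holds with $L_0$ in place of $L$ for two smaller families of weights, whose grids have logarithmic size $O(L_0)$:

- weights that depend only on the state;
- weights supported on a single pair.

For the second family, take the weight $\sqrt{L_0/N(y,a)}$ when $N(y,a)\ge16L_0$, and choose $\sigma$ to be the sign of the sum below. This gives

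$$\Big|\sum_{t:\,(x_t,a_t)=(y,a)}\xi_t\Big|\lesssim\sqrt{N(y,a)L_0}.\tag{16}$$

For smaller counts, (16) follows from $|\xi_t|\le2$.

Given a flow, write $w_t=w(x_t)$ and $W=\sum_{y,a}\sqrt{N(y,a)}\,|u(y,a)-w(y)|$. Since $u_t^2\ge w_t^2/2-(u_t-w_t)^2$,

$$f_t(u_t)-u_t^2\xi_t^2\le\big(f_t(w_t)-\tfrac12w_t^2\xi_t^2\big)+\big(f_t(u_t)-f_t(w_t)\big)+4(u_t-w_t)^2.$$

Sum over $t$. The first terms total at most $CL_0$, by the first family. In the second terms, the coefficient of $\xi_t$ depends only on the pair and is at most $5|u_t-w_t|$ in absolute value, so they total at most $CW\sqrt{L_0}$ by (16). The last terms total at most $4W^2$. Hence (4) holds with $L_0+W^2$ in place of $L$.

At a visited pair with $y\in Y$,

$$|u(y,a)-w(y)|\le d(y)\,\frac{|\pi(a|y)-\widehat\pi_b(a|y)|}{N(y,a)}.$$

If at most one prescribed weight is nonzero, then $W\le\alpha\|d\|+\sqrt S$. For such flows, Lemma 3 therefore holds with $L_0$ in place of $L$.

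Section A.4 uses only such a flow, which proves the analogue of Theorem 1. In Section A.5, take $u_0$ supported on one action $a$, with value $\sqrt{L_0/N(x,a)}$. Then (15) gives $N(x,a)\Delta(a)^2\lesssim L_0$ when $N(x,a)\ge L_0$, and this bound is trivial otherwise. It is the only consequence of (ii) used for the two-sided class, so the analogue of Theorem 2 follows.

Finally, suppose that $a_t\sim\pi_b$. Erasing the actions leaves a trajectory dataset for the one-action MDP obtained by averaging $M^*$ under $\pi_b$. For a suitable completion, its maximum likelihood model is $\widehat M$ averaged under $\widehat\pi_b$. Theorem 1, with one action and $\alpha=0$, gives

$$\big|V^{\pi_b}_{M^*}(x)-V^{\widehat\pi_b}_{\widehat M}(x)\big|\lesssim\sqrt{L_0/\widetilde N(x)}$$

for all $x$, with probability at least $1-\delta$. Adding the bound on $|V^\pi_{M^*}(x)-V^\pi_{\widehat M}(x)|$ proves the last claim. ∎

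### A.7 Proof of Theorem 4

**Part (a).** The states are $x_0,y_1,\dots,y_k,z$, where $k=|\mathcal X|-2$.

- At $x_0$, the action *go* earns $1-\gamma$ and moves to a uniformly random $y_i$. Every other action earns $\frac78(1-\gamma)$ and stays at $x_0$. One of these is called *wait*.
- At each $y_i$ and at $z$, every action earns $1-\gamma$ and moves to $z$.

Put $n=\lceil k|\mathcal A|/32\rceil$ and

$$p=\alpha\sqrt n/3\ \text{ for }\Pi_\alpha,\qquad p=(\alpha^2n/32)^{1/3}\ \text{ for }\Pi^+_\alpha.$$

Since $|\mathcal X||\mathcal A|/96\le n\le|\mathcal X||\mathcal A|$, we have $\lambda/30\le p\le\lambda\le1-\gamma\le1/8$.

At $x_0$, the baseline plays *go* with probability $p$ and *wait* otherwise. It is uniform at each $y_i$ and deterministic at $z$. The dataset consists of $n$ episodes started at $x_0$. An episode is interrupted with probability $1-\gamma$ after each step taken from $z$.

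If a policy plays *go* with probability $s$ and *wait* otherwise, and *go* has action-value $Q$, then its value at $x_0$ is

$$\frac78+\Big(Q-\frac78\Big)\frac s{1-\gamma+\gamma s}.\tag{17}$$

*Always waiting is allowed.* Let $j=\lfloor1/(8p)\rfloor\ge1/(16p)$. An episode waits fewer than $j$ times with probability at most $jp\le1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the episodes wait $j$ times or more. On that event,

$$N(x_0,\textit{wait})\ge\frac n{32p}\ge\frac n4,\qquad N(x_0,\textit{go})=n.$$

Let $\pi^\circ$ always wait at $x_0$ and follow $\pi_b$ elsewhere. It uses a two-sided budget of at most $3p/\sqrt n$ and a one-sided budget of at most $\sqrt{32p^3/n}$. By the choice of $p$, it belongs to $\Pi$.

*The model undervalues go.* Let $\psi$ be the probability, in $\widehat M$, that the baseline plays a visited pair immediately after *go*. Then

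$$\psi\le\sum_i\frac{N(y_i)^2}{n|\mathcal A|}=\frac1{|\mathcal A|}+\sum_i\frac{N(y_i)(N(y_i)-1)}{n|\mathcal A|}.$$

The last sum has mean $(n-1)/(k|\mathcal A|)\le1/32$. So $\psi\le3/4$ with probability at least $7/8$.

A policy in $\Pi_\alpha$ cannot change this probability. A policy in $\Pi^+_\alpha$ can raise it by at most $\alpha\sqrt n\le\lambda^{3/2}\le1/20$. In $\widehat M$, visited pairs at $y_i$ have value $1$ and unvisited ones have value $0$. Every $\pi\in\Pi$ therefore satisfies

$$Q^\pi_{\widehat M}(x_0,\textit{go})\le1-\gamma+\tfrac45\gamma<\tfrac78.$$

*The loss.* Both events hold with probability at least $5/8$. By (17), every maximizer in $\widehat M$ then has $s=0$. In $M^*$ we have $Q=1$, so its loss is

$$\frac18\cdot\frac p{1-\gamma+\gamma p}\ge\frac{Hp}{16}\ge\frac{H\lambda}{480}.$$

Moreover $A^{\pi_b}_{\widehat M}(x_0,\textit{wait})=(1-\gamma)\big(\frac78-V^{\pi_b}_{\widehat M}(x_0)\big)\ge0$. Hence $\pi^\circ$ is $\pi_b$-advantageous, as claimed in Remark 3.

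**Part (b).** Take $n=1$, with the same formulas for $p$. Then $\alpha^{2\omega}/4\le p\le1-\gamma$. Let *go* terminate with probability $1/16$ and move to $z$ otherwise, so that its true value is at least $15/16$.

With probability at least $\frac78\cdot\frac1{16}>\frac1{20}$, the single episode waits at least $j$ times and then terminates. In that case $\pi^\circ\in\Pi$ as before. The estimated value of *go* is $1-\gamma<7/8$ under every completion, so every maximizer always waits. By (17), its loss is at least $Hp/32\ge H\alpha^{2\omega}/128$. ∎
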